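\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumptions}{Assumptions}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sn}{\mathsf{n}}

\title{Monotone Mean-Field Backward-Forward SDEs with Jumps:\\ a Proof by a Single Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

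\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the existence and uniqueness theorems of Manai, Matoussi and Salhi for fully coupled mean-field forward-backward SDEs with jumps. The coefficients are Lipschitz and satisfy either of their two monotonicity conditions, the filtration has the martingale representation property, and the Lipschitz constants in the law obey explicit smallness conditions. These conditions are no stronger than those of the original proofs, once some slips there are corrected, and examples show that smallness cannot be dropped. We apply Banach's theorem once, on the whole time interval. No continuation argument and no existence theorem for nonlinear stochastic equations is used.
\end{abstract}

\section{Introduction}

\paragraph{Monotone forward-backward SDEs}
Lipschitz coefficients alone do not make a coupled forward-backward SDE (FBSDE) solvable on a long interval, as Antonelli \cite{Ant} showed. Hu and Peng \cite{HP} obtained solvability on any interval from a monotonicity condition. Their condition was relaxed by Yong \cite{Yong}, Hamad\`ene \cite{Ham} and Peng and Wu \cite{PW}, and Wu \cite{Wu} added Poisson jumps. The standard proof is the method of continuation. One joins the system to a solvable one by a family of systems with arbitrary source terms, proves a stability estimate uniformly along the family, and advances in small steps, with a fixed point argument at each step.

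\paragraph{The mean-field case}
Continuation was adapted to coefficients depending on the law by Bensoussan, Yam and Zhang \cite{BYZ}, and in the presence of jumps by Li and Min \cite{LM} and recently Feng and Garry \cite{FG}. Chen, Djehiche and Hamad\`ene \cite{CDH} instead freeze the law and iterate, so that each step is a nonlinear coupled FBSDE, solved by the classical theory. Manai, Matoussi and Salhi \cite{MMS} follow this second route for systems with jumps, under two partial monotonicity conditions \textbf{(H1)} and \textbf{(H2)}.

Two recent papers work, as we do, in a Hilbert space of processes. Meynard \cite{Mey} describes the solution of a monotone system with constant diffusion coefficient as a zero of a monotone operator on the space of controls, and deduces numerical schemes. Keyworth \cite{Key} writes a system without forward noise as a fixed point problem, and proves existence by continuation.

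\paragraph{Contributions}
We prove both well-posedness results of \cite{MMS}, for Lipschitz coefficients whose dependence on the law is small in an explicit sense (Theorems \ref{thm1} and \ref{thm2}). Our unknown is the list $r$ of the values taken by the five coefficients, so that the system reads $r=\Phi(r)$. The map $\Phi$ need not be a contraction. However, It\^o's product rule provides a linear operator $B$ which is skew-adjoint for a weighted scalar product. We add $Br$ to both sides of the equation. Expanding two squares then shows that
\[
(\Phi+B)(I+B)^{-1}\quad\text{is a contraction,}
\]
because the cross term is precisely the quantity controlled by monotonicity. Existence and uniqueness follow together. What remains to be checked is one energy estimate under each hypothesis, of the kind already needed for uniqueness alone. There is no family of intermediate systems, no auxiliary nonlinear equation and no separate iteration on the law.

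The ingredients have precedents. The contraction has the form of a forward-backward splitting in the sense of Lions and Mercier \cite{LiMe}, and inverting a map by comparison with a bijection is Campanato's idea of near operators \cite{Cam}. Time weights are customary for BSDEs \cite{EPQ}, and combining $X\cdot Y$ with weighted squares of $X$ and $Y$ underlies Yong's bridges \cite{Yong}. The computation in Lemma \ref{lem:gamma} is the one in the uniqueness proofs of \cite{CDH,MMS}. What is new, to our knowledge, is that these ingredients yield one global contraction.

Section \ref{sec:frame} fixes the notation and Section \ref{sec:main} contains the whole proof. The Appendix compares our hypotheses with those printed in \cite{MMS} and gives the counterexamples. We do not discuss the storage application of that paper.

\section{Framework and notation}\label{sec:frame}

Fix $T>0$ and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\P)$ satisfying the usual conditions. It carries a $d$-dimensional Brownian motion $W$ and an integer-valued random measure $\pi$ on $[0,T]\times E$, whose compensator has the form $\eta_t(de)\,dt$ and may be random. We write $\tilde\pi$ for the compensated measure and set
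\[
\langle k,k'\rangle_t=\int_E k(e)\cdot k'(e)\,\eta_t(de),\qquad |k|_t^2=\langle k,k\rangle_t .
\]
Vectors and matrices carry the Euclidean scalar product. We use the following notation.
\begin{itemize}
\item $\Lc^2$ is the Hilbert space of predictable processes $Z$ with $\E\int_0^T|Z_t|^2dt<\infty$.
\item $\Lc^2_\eta$ is the Hilbert space of predictable fields $K_t(e)\in\R^d$ with $\E\int_0^T|K_t|_t^2dt<\infty$.
\item $\|\xi\|_2=(\E|\xi|^2)^{1/2}$, with $|\cdot|_t$ in place of $|\cdot|$ for a function of $e$ at time $t$.
\item $\P_\xi$ is the law of $\xi$ and $\Wc_2$ is the Wasserstein distance on laws with a second moment. Thus $\Wc_2(\P_\xi,\P_{\xi'})\le\|\xi-\xi'\|_2$.
\end{itemize}
An adapted RCLL process is regarded as an element of $\Lc^2$ through its left limits.

We assume throughout the \emph{representation property}: every square integrable martingale has the form $M_0+\int_0^\cdot Z\,dW+\int_0^\cdot\!\int_EK\,d\tilde\pi$ with $(Z,K)\in\Lc^2\times\Lc^2_\eta$. It holds, for instance, in the augmented filtration of $W$ and an independent Poisson measure.

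Besides It\^o's isometry and Doob's inequality, we need only the product rule in expectation. If $dV^i=a^i\,dt+c^i\,dW+\int_Ej^i\,d\tilde\pi$ for $i=1,2$, with $V_0^i\in L^2$, $a^i,c^i\in\Lc^2$ and $j^i\in\Lc^2_\eta$, then $t\mapsto\E[V^1_t\cdot V^2_t]$ is absolutely continuous and
\begin{equation}\label{ito}
\frac{d}{dt}\E[V^1_t\cdot V^2_t]=\E\big[V^1_t\cdot a^2_t+V^2_t\cdot a^1_t+c^1_t\cdot c^2_t+\langle j^1_t,j^2_t\rangle_t\big]\quad\text{for a.e. }t.
\end{equation}

\section{The mean-field system with jumps}\label{sec:main}

Given $X_0\in L^2(\mathcal F_0;\R^d)$, we consider
\[
\textbf{(S)}\quad
\begin{cases}
\displaystyle X_t=X_0+\int_0^tb_s(U_s,\nu_s)\,ds+\int_0^t\sigma_s(U_s,\nu_s)\,dW_s+\int_0^t\!\!\int_E\beta_s(U_s,\nu_s)(e)\,\tilde\pi(ds,de),\\[3mm]
\displaystyle Y_t=g(X_T,\P_{X_T})-\int_t^Th_s(U_s,\nu_s)\,ds-\int_t^TZ_s\,dW_s-\int_t^T\!\!\int_EK_s(e)\,\tilde\pi(ds,de),
\end{cases}
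\]
where $U_s=(X_{s-},Y_{s-},Z_s,K_s)$ and $\nu_s=\P_{(X_s,Y_s)}$. A solution consists of adapted RCLL processes $X,Y$ in $\R^d$ with $\E\sup_t(|X_t|^2+|Y_t|^2)<\infty$, and of $(Z,K)\in\Lc^2(\R^{d\times d})\times\Lc^2_\eta$. The coefficients may be random.

\begin{Assumptions}\label{ass}
The following hold throughout.
\begin{itemize}
\item[1-] The coefficients $b,\sigma,\beta,h$ are predictable when evaluated along predictable processes and a Borel flow of laws, and $g(x,\mu)$ is $\mathcal F_T$-measurable. At $(0,\delta_0)$ all five are square integrable.
\item[2-] For $\phi\in\{b,\sigma,\beta,h\}$, $u=(x,y,z,k)$ and $u'=(x',y',z',k')$,
\[
|\phi_t(u,\nu)-\phi_t(u',\nu')|\le C^x_\phi|x-x'|+C^y_\phi|y-y'|+C^z_\phi|z-z'|+C^k_\phi|k-k'|_t+C^\nu_\phi\Wc_2(\nu,\nu'),
\]
where the norm on the left is $|\cdot|_t$ if $\phi=\beta$.
\item[3-] $|g(x,\mu)-g(x',\mu')|\le C_g^x|x-x'|+C_g^\nu\Wc_2(\mu,\mu')$.
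\end{itemize}
\end{Assumptions}

Monotonicity will be expressed through
\begin{align*}
\Ac(t,u,u',\nu)={}&[h_t(u,\nu)-h_t(u',\nu)]\cdot(x-x')+[b_t(u,\nu)-b_t(u',\nu)]\cdot(y-y')\\
&+[\sigma_t(u,\nu)-\sigma_t(u',\nu)]\cdot(z-z')+\langle\beta_t(u,\nu)-\beta_t(u',\nu),k-k'\rangle_t,\\
\mathcal G(x,x',\mu)={}&[g(x,\mu)-g(x',\mu)]\cdot(x-x').
\end{align*}

We begin with the fixed point principle. By a \emph{weight} on a Hilbert space we mean a bounded, self-adjoint, nonnegative operator. For two points $r,r'$ we write $\Delta r=r-r'$ and $\Delta\Phi=\Phi(r)-\Phi(r')$, and likewise for any other function of $r$.

\begin{Proposition}\label{prop}
Let $\Hc$ be a real Hilbert space and $J$ a bounded linear operator on $\Hc$ with $\langle r,Jr\rangle=0$ for all $r$. Let $\Phi:\Hc\to\Hc$. Suppose that there are constants $C,\gamma>0$ and a weight $w$ such that, for all $r,r'$, we have $\|\Delta\Phi\|\le C\|J\Delta r\|$ and
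\begin{equation}\label{key}
\underbrace{\langle w\Delta r,\Delta r\rangle-\langle w\Delta\Phi,\Delta\Phi\rangle}_{=:\,Q_w}\;+\;\underbrace{\langle-\Delta\Phi,J\Delta r\rangle}_{=:\,\Gamma}\;\ge\;\gamma\|J\Delta r\|^2 .
\end{equation}
Then $\Phi$ has exactly one fixed point.
\end{Proposition}

\begin{proof}
Replacing $w$ by $w+\varepsilon I$ lowers $Q_w$ by at most $\varepsilon C^2\|J\Delta r\|^2$. After halving $\gamma$, we may therefore assume that $w\ge\varepsilon I$ for some $\varepsilon>0$. Then $\langle r,s\rangle_w=\langle wr,s\rangle$ is an equivalent scalar product.

Put $B=(2w)^{-1}J$, so that $2\langle s,Br\rangle_w=\langle s,Jr\rangle$. In particular $\langle r,Br\rangle_w=0$ and
\[
\|(I+B)r\|_w^2=\|r\|_w^2+\|Br\|_w^2 .
\]
Hence $I+B$ is injective with closed range. If $r$ is $w$-orthogonal to this range, then $\|r\|_w^2=\langle r,(I+B)r\rangle_w=0$. So $I+B$ is bijective.

Expanding the squares gives
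\[
\|\Delta r+B\Delta r\|_w^2-\|\Delta\Phi+B\Delta r\|_w^2=Q_w+\Gamma\ge\gamma\|J\Delta r\|^2 .
\]
Both $\|\Delta\Phi\|_w$ and $\|B\Delta r\|_w$ are bounded by a multiple of $\|J\Delta r\|$. The right-hand side is thus at least $\gamma'\|\Delta\Phi+B\Delta r\|_w^2$ for some constant $\gamma'>0$. It follows that $(\Phi+B)(I+B)^{-1}$ is a contraction for $\|\cdot\|_w$, with ratio $(1+\gamma')^{-1/2}$, and has exactly one fixed point. Finally, it fixes $(I+B)r$ if and only if $\Phi(r)=r$.
\end{proof}

To put \textbf{(S)} in this form, let
\[
\Hc=\Lc^2(\R^d)\times\Lc^2(\R^{d\times d})\times\Lc^2_\eta\times\Lc^2(\R^d)\times L^2(\mathcal F_T;\R^d).
\]
For $r=(r^b,r^\sigma,r^\beta,r^h,r^g)\in\Hc$, define $(X,Y,Z,K)$ by
\begin{equation}\label{lin}
\begin{aligned}
X_t&=X_0+\int_0^tr^b_s\,ds+\int_0^tr^\sigma_s\,dW_s+\int_0^t\!\!\int_Er^\beta_s(e)\,\tilde\pi(ds,de),\\
Y_t&=r^g-\int_t^Tr^h_s\,ds-\int_t^TZ_s\,dW_s-\int_t^T\!\!\int_EK_s(e)\,\tilde\pi(ds,de).
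\end{aligned}
\end{equation}
The second line says that $Y_t-\int_0^tr^h_sds$ is the martingale $\E[r^g-\int_0^Tr^h_sds\,|\,\mathcal F_t]$ and that $(Z,K)$ represents it. It therefore determines $(Y,Z,K)$ uniquely. With $U$ and $\nu$ formed from these processes, set
\begin{align*}
\Phi(r)&=\big(b(U,\nu),\ \sigma(U,\nu),\ \beta(U,\nu),\ h(U,\nu),\ g(X_T,\P_{X_T})\big),\\
Jr&=\big(Y,\ Z,\ K,\ X-X_0,\ X_0-X_T\big).
\end{align*}
By Assumptions \ref{ass}, $\Phi$ maps $\Hc$ into $\Hc$. If $r=\Phi(r)$, then \eqref{lin} is \textbf{(S)}. Conversely, any solution of \textbf{(S)} satisfies \eqref{lin} with $r$ the list of the coefficients evaluated along it, and this $r$ is a fixed point. So solutions correspond bijectively to fixed points of $\Phi$.

The map $J$ is linear, and it is bounded by It\^o's isometry. Formula \eqref{ito} for $X-X_0$ and $Y$ gives
\[
\E[r^g\cdot(X_T-X_0)]=\E\int_0^T\big(r^b_t\cdot Y_t+r^\sigma_t\cdot Z_t+\langle r^\beta_t,K_t\rangle_t+r^h_t\cdot(X_t-X_0)\big)dt,
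\]
which is the identity $\langle r,Jr\rangle=0$.

Given $r,r'\in\Hc$, introduce the deterministic functions
\[
\sx_t=\|\Delta X_t\|_2,\quad \sy_t=\|\Delta Y_t\|_2,\quad \sz_t=\|\Delta Z_t\|_2,\quad \sk_t=\|\Delta K_t\|_2,\quad \sn_t=(\sx_t^2+\sy_t^2)^{1/2}.
\]
Then
\begin{equation}\label{normJ}
\|J\Delta r\|^2=\sx_T^2+\int_0^T(\sx^2+\sy^2+\sz^2+\sk^2)\,dt .
\end{equation}
Since $\Wc_2(\nu_t,\nu_t')\le\sn_t$, the components of $\Delta\Phi$ satisfy, for $\phi\in\{b,\sigma,\beta,h\}$ and a.e.\ $t$,
\begin{equation}\label{lip}
\|\Delta\phi\|_2\le C_\phi^x\sx+C_\phi^y\sy+C_\phi^z\sz+C_\phi^k\sk+C_\phi^\nu\sn,\qquad \|\Delta g\|_2\le(C_g^x+C_g^\nu)\,\sx_T .
\end{equation}
Hence $\|\Delta\Phi\|\le C\|J\Delta r\|$ for some $C$. \emph{To prove that \textbf{\upshape(S)} has a unique solution, it remains only to find a weight satisfying \eqref{key}.}

The term $\Gamma$ is estimated in the same way under both hypotheses. Let $S=C_b^\nu+C_\sigma^\nu+C_\beta^\nu+C_h^\nu$ and
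\[
\rho_x=\tfrac12(S+C_h^\nu),\qquad \rho_y=\tfrac12(S+C_b^\nu),\qquad \rho_z=\tfrac12C_\sigma^\nu,\qquad \rho_k=\tfrac12C_\beta^\nu .
\]

\begin{Lemma}\label{lem:gamma}
For all $r,r'\in\Hc$,
\begin{align*}
\Gamma\ge{}&\E\,\mathcal G(X_T,X_T',\P_{X_T})-\E\int_0^T\Ac(t,U_t,U'_t,\nu_t)\,dt\\
&-C_g^\nu\sx_T^2-\int_0^T(\rho_x\sx^2+\rho_y\sy^2+\rho_z\sz^2+\rho_k\sk^2)\,dt .
\end{align*}
\end{Lemma}

\begin{proof}
By definition,
\[
\Gamma=\E[\Delta g\cdot\Delta X_T]-\E\int_0^T\big(\Delta h\cdot\Delta X+\Delta b\cdot\Delta Y+\Delta\sigma\cdot\Delta Z+\langle\Delta\beta,\Delta K\rangle_t\big)dt .
\]
Write $\Delta\phi=[\phi(U,\nu)-\phi(U',\nu)]+[\phi(U',\nu)-\phi(U',\nu')]$, and split $\Delta g$ in the same way. The first brackets produce $\mathcal G$ and $\Ac$. The second brackets contribute, in absolute value, at most
\begin{equation}\label{err}
C_g^\nu\sx_T^2+\int_0^T\big(C_h^\nu\sx+C_b^\nu\sy+C_\sigma^\nu\sz+C_\beta^\nu\sk\big)\,\sn\,dt .
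\end{equation}
Now use $s\,\sn\le\frac12(s^2+\sx^2+\sy^2)$ for $s=\sx,\sy,\sz,\sk$.
\end{proof}

\subsection{Existence and uniqueness under \textbf{(H1)}}

The first hypothesis is that there exist $\kappa,\kappa'>0$ such that, almost surely and for all values of the arguments,
\[
\textbf{(H1)}\qquad \Ac(t,u,u',\nu)\le-\kappa|x-x'|^2,\qquad \mathcal G(x,x',\mu)\ge\kappa'|x-x'|^2 .
\]
Here $\Gamma$ controls $\sx$, and the weight must supply $\sy,\sz,\sk$. Put
\[
c=(C_h^z)^2+(C_h^k)^2,\qquad \lambda=C_h^x+2C_h^y+2C_h^\nu+c,\qquad
\Theta(m,\rho)=m+\big(\rho+m(\lambda+c)\big)\int_0^Te^{\lambda s}ds .
\]

\begin{Lemma}\label{lem:back}
Assume \textbf{\upshape(H1)}. For any $m,\rho>0$ there is a weight $w$ such that, for all $r,r'$,
\[
Q_w\ge\int_0^T\Big(\rho\,\sy^2+\frac m2(\sz^2+\sk^2)\Big)dt-\Theta(m,\rho)\Big((C_g^x+C_g^\nu)^2\sx_T^2+(C_h^x+C_h^\nu)\int_0^T\sx^2dt\Big).
\]
\end{Lemma}

\begin{proof}
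Let $\psi$ solve $\psi'=\lambda\psi+mc+\rho$ with $\psi(0)=m$. It increases from $m$ to $\psi(T)=\Theta(m,\rho)$. Define
\[
\theta=1-\frac m{2\psi},\qquad \alpha=C_h^x+C_h^y+C_h^\nu+\frac c\theta,\qquad
wr=\Big(0,\,0,\,0,\,\frac\psi\alpha\,r^h,\,\psi(T)\,r^g\Big).
\]
We have $\frac12\le\theta<1$, and $\alpha\ge C_h^x\ge\kappa$ by \textbf{(H1)}, so $w$ is a weight.

By \eqref{ito} and Young's inequality, $(\sy^2)'\ge\sz^2+\sk^2-\alpha\sy^2-\alpha^{-1}\|\Delta r^h\|_2^2$. Integrating $(\psi\sy^2)'$ over $[0,T]$ and using $\sy_T=\|\Delta r^g\|_2$, we get
\[
\langle w\Delta r,\Delta r\rangle\ge\int_0^T\big((\psi'-\alpha\psi)\sy^2+\psi(\sz^2+\sk^2)\big)dt .
\]
By \eqref{lip} and the Cauchy--Schwarz inequality, $\|\Delta h\|_2^2\le\alpha\big(C_h^x\sx^2+C_h^y\sy^2+C_h^\nu\sn^2+\theta(\sz^2+\sk^2)\big)$. Therefore
\[
\langle w\Delta\Phi,\Delta\Phi\rangle\le\psi(T)(C_g^x+C_g^\nu)^2\sx_T^2+\int_0^T\psi\big((C_h^x+C_h^\nu)\sx^2+(C_h^y+C_h^\nu)\sy^2+\theta(\sz^2+\sk^2)\big)dt .
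\]
Subtract the two bounds. The coefficient of $\sz^2+\sk^2$ is $(1-\theta)\psi=m/2$. Since $\psi\ge m$ implies $\psi/\theta\le\psi+m$, the coefficient of $\sy^2$ is
\[
\psi'-(\lambda-c)\psi-c\psi/\theta\ \ge\ \psi'-\lambda\psi-mc=\rho .
\]
In the coefficient of $\sx^2$, bound $\psi$ by $\psi(T)$.
\end{proof}

\begin{Theorem}\label{thm1}
Assume the representation property, Assumptions \ref{ass} and \textbf{\upshape(H1)}. With $\Theta=\Theta(C_\sigma^\nu\vee C_\beta^\nu,\rho_y)$, suppose that
\begin{equation}\label{C1}
\kappa>\rho_x+(C_h^x+C_h^\nu)\,\Theta,\qquad \kappa'>C_g^\nu+(C_g^x+C_g^\nu)^2\,\Theta .
\end{equation}
Then \textbf{\upshape(S)} has a unique solution.
\end{Theorem}

\begin{proof}
By continuity, choose $m>C_\sigma^\nu\vee C_\beta^\nu$ and $\rho>\rho_y$ such that \eqref{C1} still holds with $\Theta(m,\rho)$ in place of $\Theta$. Add the estimates of Lemmas \ref{lem:gamma} and \ref{lem:back}, and use \textbf{(H1)}. In the resulting lower bound for $Q_w+\Gamma$, the coefficients of $\sx^2$ and $\sx_T^2$ are positive by \eqref{C1}. Those of $\sy^2,\sz^2,\sk^2$ are the positive numbers $\rho-\rho_y$, $\frac m2-\rho_z$, $\frac m2-\rho_k$. By \eqref{normJ} this is \eqref{key}, and Proposition \ref{prop} applies.
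\end{proof}

\subsection{Existence and uniqueness under \textbf{(H2)}}

The second hypothesis is that there exist $\kappa,\kappa'>0$ such that, almost surely and for all values of the arguments,
\[
\textbf{(H2)}\qquad \Ac(t,u,u',\nu)\le-\kappa\big(|y-y'|^2+|z-z'|^2+|k-k'|_t^2\big),\qquad \mathcal G(x,x',\mu)\ge\kappa'|x-x'|^2 .
\]
Now the weight must supply $\sx$. With $i$ ranging over $\{x,y,z,k,\nu\}$, put $a=\sum_iC_b^i$, $\ell^i=C_b^i+5(C_\sigma^i)^2+5(C_\beta^i)^2$, and
\[
\Upsilon^x=a+\ell^x+\ell^\nu,\qquad \Upsilon^y=\ell^y+\ell^\nu,\qquad \Upsilon^z=\ell^z,\qquad \Upsilon^k=\ell^k,\qquad N=\int_0^Te^{\Upsilon^xs}ds .
\]

\begin{Lemma}\label{lem:for}
Assume \textbf{\upshape(H2)}. For any $\rho>0$ there is a weight $w$ such that, for all $r,r'$,
\[
Q_w\ge\rho\int_0^T\big(\sx^2-N(\Upsilon^y\sy^2+\Upsilon^z\sz^2+\Upsilon^k\sk^2)\big)dt .
\]
\end{Lemma}

\begin{proof}
Let $\psi$ solve $-\psi'=\Upsilon^x\psi+\rho$ with $\psi(T)=0$, so that $0\le\psi\le\psi(0)=\rho N$. Since $a\ge C_b^y\ge\kappa$ by \textbf{(H2)}, we may take
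\[
wr=\Big(\frac\psi a\,r^b,\ \psi\,r^\sigma,\ \psi\,r^\beta,\ 0,\ 0\Big).
\]
By \eqref{ito} and Young's inequality, $(\sx^2)'\le a\sx^2+a^{-1}\|\Delta r^b\|_2^2+\|\Delta r^\sigma\|_2^2+\|\Delta r^\beta\|_2^2$. The function $\psi\sx^2$ vanishes at $0$ and at $T$, so integrating its derivative gives
\[
\langle w\Delta r,\Delta r\rangle\ge\int_0^T(-\psi'-a\psi)\,\sx^2dt=\int_0^T\big(\rho+(\ell^x+\ell^\nu)\psi\big)\sx^2dt .
\]
By \eqref{lip} and the Cauchy--Schwarz inequality,
\[
\langle w\Delta\Phi,\Delta\Phi\rangle\le\int_0^T\psi\,\big(\ell^x\sx^2+\ell^y\sy^2+\ell^z\sz^2+\ell^k\sk^2+\ell^\nu\sn^2\big)dt .
\]
Subtract, and use $\sn^2=\sx^2+\sy^2$ and $\psi\le\rho N$.
\end{proof}

\begin{Theorem}\label{thm2}
Assume the representation property, Assumptions \ref{ass} and \textbf{\upshape(H2)}. Suppose that
\begin{equation}\label{C2}
\kappa'>C_g^\nu,\qquad \kappa>\rho_i+\rho_xN\Upsilon^i\quad\text{for }i=y,z,k .
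\end{equation}
Then \textbf{\upshape(S)} has a unique solution.
\end{Theorem}

\begin{proof}
Choose $\rho>\rho_x$ such that $\kappa>\rho_i+\rho N\Upsilon^i$ for $i=y,z,k$. Add the estimates of Lemmas \ref{lem:gamma} and \ref{lem:for}, and use \textbf{(H2)}. The coefficient of $\sx_T^2$ is $\kappa'-C_g^\nu$, that of $\sx^2$ is $\rho-\rho_x$, and those of $\sy^2,\sz^2,\sk^2$ are $\kappa-\rho_i-\rho N\Upsilon^i$. All are positive, so \eqref{key} holds and Proposition \ref{prop} applies.
\end{proof}

\begin{Remark}
For any $T,\kappa,\kappa'$ and any Lipschitz constants in $(x,y,z,k)$, conditions \eqref{C1} and \eqref{C2} hold once the five constants $C^\nu_\phi$ are small enough. They hold automatically if the coefficients do not depend on the law, which is the case considered in the appendix of \cite{MMS}.
\end{Remark}

\begin{Remark}\label{rem:full}
Suppose that the bound on $\Ac$ in \textbf{(H2)} also contains the term $-\kappa|x-x'|^2$. The Cauchy--Schwarz inequality in \eqref{err} then gives \eqref{key} with $w=0$ as soon as $\kappa'>C_g^\nu$ and $\kappa^2>(C_b^\nu)^2+(C_\sigma^\nu)^2+(C_\beta^\nu)^2+(C_h^\nu)^2$. This condition does not involve $T$. Without jumps, it recovers \cite[Theorem 2.2]{CDH}.
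\end{Remark}

\begin{Remark}
The proof shows that the iteration $r^{n+1}=\Phi(r^n)-B(r^{n+1}-r^n)$ converges geometrically. The drift of $X^{n+1}$ is $b(U^n,\nu^n)-\delta_t(Y^{n+1}-Y^n)$ for a positive deterministic function $\delta$. A perturbation of this kind also occurs in the schemes of \cite{CDH,MMS}, which build on \cite{Ham}. There the coefficients are evaluated at $U^{n+1}$, which makes each step nonlinear. Here each step inverts the same linear operator.
\end{Remark}

\section{Appendix: the hypotheses of \cite{MMS}}

This section is not used in the proofs. It explains how Theorems \ref{thm1} and \ref{thm2} cover the results of \cite[Sections 3.1 and 3.2]{MMS}, whose printed statements need correction. Our $\kappa,\kappa'$ are called $k,k'$ there.

\paragraph{Conventions}
We read the hypotheses as the proofs in \cite{MMS} use them.
\begin{itemize}
\item The integral of $h$ has a minus sign, as in both approximation schemes and the appendix of that paper. Its first display of \textbf{(S)} has a plus sign, for which see example (c) below.
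\item The same law appears in both arguments of $\Ac$, and $\beta$ is measured in $|\cdot|_t$.
\item In \textbf{(H2)}, the inequality for $g$ is a lower bound and $|k-k'|_t$ is squared. The printed bound on $\Ac$ also contains a term $|x-x|^2$. Theorem \ref{thm2} applies whether this means $0$ or $|x-x'|^2$; see also Remark \ref{rem:full}.
\item The representation property is tacit there, and it is necessary. Indeed, take $X_0=0$, $b=\sigma=\beta=0$, $h=-x$ and $g=x+\xi$ with $\xi\in L^2(\mathcal F_T)$. Then \textbf{(H1)} holds, and a solution of \textbf{(S)} is a representation of $\xi$.
\end{itemize}
We do not need the finite jump activity or the bound on $\beta$ assumed in \cite{MMS}.

\paragraph{The smallness conditions}
In \cite{MMS} these are absent from the statements and are imposed during the proofs.

Under \textbf{(H1)}, the uniqueness proof imposes \eqref{C1} with $\Theta$ replaced by
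\[
\Theta_0=m_0+(\rho_y+m_0\lambda)e^{\lambda T},\qquad m_0=C_\sigma^\nu\wedge C_\beta^\nu .
\]
The inequalities are printed as non-strict. We read them as strict, since with equalities the final estimate there reduces to $0\le0$. The derivation of $\Theta_0$ contains three slips. A bound on $\E|\Delta Y_t|^2$ is integrated in time without the factor $T$. The minimum $m_0$ stands where $m=C_\sigma^\nu\vee C_\beta^\nu$ is needed. The coefficient $2c$ arising in the estimate of $(\Delta Z,\Delta K)$ is carried over as $c$. With these repaired, $\Theta_0$ becomes
\[
m+\big(\rho_y+m(\lambda+c)\big)Te^{\lambda T}\ \ge\ \Theta .
\]
So the repaired condition implies \eqref{C1}. Example (a) shows that the unrepaired one is not sufficient.

Under \textbf{(H2)}, the uniqueness proof imposes exactly \eqref{C2}, with our $\Upsilon^x,\Upsilon^y,\Upsilon^z,\Upsilon^k$ called $\Upsilon^1,\dots,\Upsilon^4$, up to two misprints. The Gronwall factor $N=(e^{T\Upsilon^1}-1)/\Upsilon^1$ appears with $\Upsilon^1$ in place of $1$, and $\Upsilon^3$ contains $C_\beta^x$ in place of $C_\beta^z$.

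The two existence proofs end by requiring that an estimate between successive iterates be a contraction. This yields no further range of parameters. In each estimate one unknown ($Z$ under \textbf{(H1)}, $X$ under \textbf{(H2)}) has a coefficient at most $\delta(1-s/2)$ on the left and at least $\delta/(2s)$ on the right, where $s>0$ comes from Young's inequality, and $1-s/2\le1/(2s)$.

\paragraph{Counterexamples}
Take $d=1$, $X_0=1$ and $g(x,\mu)=x$. The means $\bar x=\E X$ and $\bar y=\E Y$ of a solution must then satisfy $\bar x(T)=\bar y(T)$. Suppose that the equations force $\bar x'=q\bar y$ and $\bar y'=-q\bar x$, where $\tan(qT)=1$. Then
\[
\bar x(T)-\bar y(T)=\cos qT+\sin qT+\bar y(0)(\sin qT-\cos qT)=2\cos qT\ne0,
\]
so there is no solution. This happens in each of the following cases.
\begin{itemize}
\item[(a)] Let $q=\frac1{10}$, $qT=\arctan1$, $b=q\int y\,\nu(dx,dy)$, $h=-qx$ and $\sigma=\beta=0$. Then \textbf{(H1)} holds with $\kappa=q$ and $\kappa'=1$. Moreover $\rho_x=q/2$ and $\Theta_0=qe^{qT}<0.22$, so \eqref{C1} holds with $\Theta_0$ in place of $\Theta$.
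\item[(b)] Let $q=-1$, $\tan T=-1$, $b=-y$, $\sigma=-z$, $\beta=-k$ and $h=\int x\,\nu(dx,dy)$. Then \textbf{(H2)} holds with $\kappa=\kappa'=1$.
\item[(c)] Let $q=-1$, $\tan T=-1$, $b=-y$, $h=-x$ and $\sigma=\beta=0$, and put a plus sign before the integral of $h$ in \textbf{(S)}. Then \textbf{(H1)} holds and no coefficient depends on the law.
\end{itemize}
Thus neither theorem holds without a restriction on the dependence on the law, and the sign of $h$ cannot be reversed.

\end{document}
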